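# The errors tolerated by a viscosity algorithm for demicontractive split common fixed point problems: an exact criterion in dimension at least three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inexact multi-parameter viscosity algorithm of Wang and Wang for the split common fixed point problem with multiple output sets, where the mappings are demicontractive and satisfy the demiclosedness principle. In real Hilbert spaces of dimension at least three, we determine all weights and all vector error sequences for which the algorithm converges strongly to the viscosity solution of every consistent problem. The decisive quantity is the total variation denoising energy of the accumulated error. The criterion is sufficient in every dimension. When it fails in dimension at least three, a single continuous quasi-nonexpansive mapping defeats the algorithm. We give applications to convergent error series and to errors of prescribed size.

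**Keywords.** Demicontractive mapping; Inexact iteration; Split common fixed point problem; Total variation; Viscosity.

**2020 MSC.** 47J25, 47H09, 62L20.

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] was extended to fixed point sets by Censor and Segal [2], and to demicontractive mappings by Moudafi [3]. Let $H,H_1,\dots,H_N$ be real Hilbert spaces, let $A_i:H\to H_i$ be bounded and linear, and let $T_0:H\to H$ and $T_i:H_i\to H_i$. The version with multiple output sets (see [4]) asks for a point of

$$S=\mathrm{Fix}(T_0)\cap\bigcap_{i=1}^N A_i^{-1}(\mathrm{Fix}(T_i)).\tag{1.1}$$

In 2022, F. Wang [5] solved (1.1) for $\kappa_i$-demicontractive mappings by a viscosity method with the step size

$$\tau(x)=\frac{\kappa\sum_{i=1}^N\|(I-T_i)A_ix\|^2}{2\|\sum_{i=1}^NA_i^*(I-T_i)A_ix\|^2},\qquad \kappa=\min_{1\le i\le N}(1-\kappa_i),$$

where $\tau(x)=0$ if the denominator vanishes.

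In 2026, Y. Wang and Y. Wang [6] added a third weight and an error term:

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\delta_nT_{0,\lambda}\Big[x_n-\tau(x_n)\sum_{i=1}^NA_i^*(I-T_i)A_ix_n\Big]+e_n.\tag{1.2}$$

Here $f$ is a contraction, $T_{0,\lambda}=(1-\lambda)I+\lambda T_0$, and $\alpha_n+\beta_n+\delta_n=1$. They obtained strong convergence to the viscosity solution $z=P_Sf(z)$ under the conditions

$$\alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad \alpha_n/\delta_n\to0,\tag{1.3}$$

$$\sum\|e_n\|<\infty\quad\text{or}\quad\|e_n\|/\alpha_n\to0.\tag{1.4}$$

Conditions of type (1.4) are the standard ones for anchored iterations; see [7–9]. They involve only the norms of the errors, so they cannot detect cancellation. Larger errors have been treated when approximate solutions suffice [10]. As for the weights, Sulaver [11] recently showed, for a related error-free split iteration, that a ratio condition like the one in (1.3) may fail on sets of indices of finite total $\alpha$-weight.

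The closest exact results that we know come from stochastic approximation. In 1996, Wang, Chong and Kulkarni [12] proved that the condition of Kushner and Clark [13] on the partial sums of the noise is necessary and sufficient for convergence to a unique attracting zero. In (1.2), the set $S$ need not be a point, and only the vanishing weight $\alpha_n$ selects $z$ within it. Oscillations across $S$ can be converted into a drift along $S$, an effect known for diffusions [14]. We shall see that the Kushner–Clark condition is then insufficient.

In this paper we find exactly how far (1.3) and (1.4) can be weakened when $\dim H\ge3$, for the class of problems treated in [6]. Theorems 3.1 and 3.3 show that (1.2) converges to $z$ on all these problems if and only if conditions (C1)–(C5) of Section 3 hold. No regularity of the weights or errors is assumed. The new conditions, (C4) and (C5), concern the Rudin–Osher–Fatemi energy [15] of the path $\sum_{k<n}e_k$. Condition (C5) matters only in infinite dimensions.

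Section 4 gives two applications, again for $\dim H\ge3$. First, every convergent error series is tolerated by some weights, but no weights tolerate all such series. Second, for power weights we find the exact error sizes tolerated for all, for almost all, and for some choices of signs.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_C$ for the metric projection onto a closed convex set $C$. Intervals of indices consist of consecutive integers. For such an interval $B$, put $\alpha(B)=\sum_{n\in B}\alpha_n$ and $\delta(B)=\sum_{n\in B}\delta_n$. Throughout, $\alpha_n,\delta_n\in(0,1)$ and $\beta_n=1-\alpha_n-\delta_n\ge0$.

**Definition 2.1.** A mapping $T$ with a fixed point is *$k$-demicontractive*, where $k<1$, if

$$2\langle x-Tx,x-p\rangle\ge(1-k)\|x-Tx\|^2\quad\text{for all }x\text{ and all }p\in\mathrm{Fix}(T).$$

For $k=0$ it is *quasi-nonexpansive*. It satisfies the *demiclosedness principle* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

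The fixed point set of a demicontractive mapping is closed and convex [3].

**Definition 2.2.** An *instance* on $H$ consists of:

- a problem (1.1) with $S\ne\varnothing$, in which each $T_i$, $0\le i\le N$, is $\kappa_i$-demicontractive with $\kappa_i\in(0,1)$ and satisfies the demiclosedness principle;
- a number $\lambda\in(0,1-\kappa_0)$, a contraction $f:H\to H$ with constant $\rho\in[0,1)$, and a point $x_0\in H$.

The triple of sequences $(\alpha,\delta,e)$ is *admissible* if, for every instance on $H$, the sequence (1.2) converges strongly to $z=P_Sf(z)$.

Recall that $\langle f(z)-z,p-z\rangle\le0$ for all $p\in S$.

**Lemma 2.3.** [7] *Let $\xi_n\ge0$ and $\xi_{n+1}\le(1-\gamma_n)\xi_n+\gamma_n\eta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\eta_n\to0$. Then $\xi_n\to0$.*

For a given instance, put

$$Ux=T_{0,\lambda}\Big[x-\tau(x)\sum_{i=1}^NA_i^*(I-T_i)A_ix\Big],\qquad G=I-U.$$

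Then (1.2) reads

$$x_{n+1}=x_n+\alpha_n(f(x_n)-x_n)-\delta_nGx_n+e_n.\tag{2.1}$$

The next lemma collects the one-step estimates of [5, 6].

**Lemma 2.4.** *There is $\nu>0$ such that*

$$2\langle Gx,x-p\rangle\ge(1+\nu)\|Gx\|^2\qquad(x\in H,\ p\in S).\tag{2.2}$$

*Moreover, $x_k\rightharpoonup x$ and $Gx_k\to0$ imply $x\in S$.*

*Proof.* Put $g=\sum_iA_i^*(I-T_i)A_ix$, $\varrho=\sum_i\|(I-T_i)A_ix\|^2$ and $y=x-\tau(x)g$. Demicontractivity gives $2\langle g,x-p\rangle\ge\kappa\varrho$. In particular, $g=0$ implies $\varrho=0$. Since $\|x-y\|^2=\kappa\tau(x)\varrho/2$, we obtain $\|y-p\|^2\le\|x-p\|^2-\|x-y\|^2$. With $\mu=(1-\kappa_0-\lambda)/\lambda$, demicontractivity of $T_0$ now gives

$$\|Ux-p\|^2\le\|x-p\|^2-\|x-y\|^2-\mu\|y-Ux\|^2.\tag{2.3}$$

This implies (2.2) with $\nu=\min\{1,\mu\}/2$.

If $x_k\rightharpoonup x$ and $Gx_k\to0$, then (2.3) yields $x_k-y_k\to0$ and $y_k-T_0y_k\to0$. Also

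$$\kappa\sqrt{\varrho_k}\le2\Big(\sum_i\|A_i\|^2\Big)^{1/2}\|x_k-y_k\|\to0.$$

The demiclosedness principle gives $x\in S$. □

**Definition 2.5.** Suppose that $\sum\alpha_n=\infty$. Put $m_0=0$, and let $m_{j+1}$ be the least integer for which the *window* $\Lambda_j=[m_j,m_{j+1})$ satisfies $\alpha(\Lambda_j)\ge1$. Thus $1\le\alpha(\Lambda_j)<2$. Set

$$s_n=\sum_{k<n}e_k,\qquad \omega_j=\max_{m_j\le n\le m_{j+1}}\|s_n-s_{m_j}\|.$$

For $r>0$, the *energy* of the errors on $\Lambda_j$ is

$$E_j(r;e)=\inf\Big\{\sum_{n\in\Lambda_j}\delta_n\|s_n-v_n\|^2+r\sum_{n\in\Lambda_j}\|v_{n+1}-v_n\|:\ v_{m_j},\dots,v_{m_{j+1}}\in H\Big\}.$$

The energy is nondecreasing in $r$. Part (ii) below is the usual duality for total variation denoising; compare [16].

**Lemma 2.6.** *Let $V=\mathrm{span}\{e_n:n\in\Lambda_j\}$ and $E=E_j(r;e)$.*

(i) *The infimum is attained at a path with $v_n-s_{m_j}\in V$ and $\|v_n-s_{m_j}\|\le\omega_j$.*

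(ii) *There are $w_n\in V$, $m_j\le n\le m_{j+1}$, such that*

$$\|w_n\|\le r,\qquad\sum_{n\in\Lambda_j}\langle e_n,w_{n+1}\rangle\ge E,\qquad\sum_{n\in\Lambda_j}\frac{\|w_{n+1}-w_n\|^2}{\delta_n}\le4E.$$

(iii) *If $Q_1,Q_2,Q_3$ are the projections of an orthogonal decomposition of $H$, then $E\le\sum_iE_j(r;Q_ie)$.*

(iv) *Let $(B_i,B_i')$ be disjoint pairs of adjacent intervals in $\Lambda_j$, with $\delta(B_i),\delta(B_i')\ge\Delta>0$. Let $X_i$ be the $\delta$-weighted mean of $s_n$ on $B_i'$ minus that on $B_i$. Then*

$$E\ge\sum_i\min\{r\|X_i\|/2,\ \Delta\|X_i\|^2/8\}.$$

*Proof.* (i) The set $s_{m_j}+\{v\in V:\|v\|\le\omega_j\}$ is compact and convex, and it contains all the relevant $s_n$. Projecting a path onto it increases neither sum.

(ii) For this minimizer, put $a_n=v_{n+1}-v_n$ and $b_n=s_n-v_n$. The optimality conditions in $V$ provide subgradients $w_{n+1}$ of $r\|\cdot\|$ at $a_n$ such that, with $w_{m_j}=0$,

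$$w_n-w_{n+1}=2\delta_nb_n\quad(n\in\Lambda_j),\qquad w_{m_{j+1}}=0.$$

The first and third assertions follow. Since $e_n=a_n+b_{n+1}-b_n$, summation by parts gives

$$\sum\langle e_n,w_{n+1}\rangle=r\sum\|a_n\|+2\sum\delta_n\|b_n\|^2\ge E.$$

(iii) Add the three minimizers given by (i).

(iv) For any path, let $V_i$ be its variation inside $B_i\cup B_i'$, and let $\Phi_i=\sum_{n\in B_i\cup B_i'}\delta_n\|s_n-v_n\|^2$. The Cauchy–Schwarz inequality gives $\|X_i\|\le V_i+\sqrt{2\Phi_i/\Delta}$. One of these two terms is at least $\|X_i\|/2$. □

## 3. Main results

Consider the following conditions. The last three presuppose the first.

- **(C1)** $\sum\alpha_n=\infty$.
- **(C2)** $\alpha(B)\to0$ as $\min B\to\infty$, uniformly over intervals $B$ with $\delta(B)\le1$.
- **(C3)** $\omega_j\to0$.
- **(C4)** $\lim_{r\downarrow0}\limsup_{j\to\infty}E_j(r;e)=0$.
- **(C5)** $\inf_Q\limsup_{j\to\infty}E_j(1;Qe)=0$, where $Q$ ranges over the orthogonal projections with finite-dimensional kernel.

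Condition (C1) goes back to Halpern [17], and (C3) is the Kushner–Clark condition. If $\dim H<\infty$, then (C5) holds with $Q=0$.

An interval with $\delta(B)\le M$ splits into at most $2M+1$ intervals of $\delta$-weight at most $1$. Hence the bound $1$ in (C2) can be replaced by any constant. In particular, (C1) and (C2) imply $\alpha_n\to0$ and $\delta(\Lambda_j)\to\infty$.

**Theorem 3.1.** *Let $H$ be a real Hilbert space. If (C1)–(C5) hold, then $(\alpha,\delta,e)$ is admissible.*

*Proof.* Fix an instance and $\varepsilon\in(0,1]$. Choose $r$ and $Q$ such that $E_j(r;e)\le\varepsilon$ and $E_j(1;Qe)\le\varepsilon$ for all large $j$. We consider only such $j$. The projection $P=I-Q$ has finite rank.

On the $j$th window, let $v'$ and $v''$ be the respective minimizers from Lemma 2.6(i), and put

$$v_n=Pv_n'+v_n'',\qquad a_n=v_{n+1}-v_n,\qquad b_n=s_n-v_n.$$

We suppress the dependence on $j$. With $K=1+1/r$, we have

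$$\sum_{\Lambda_j}\delta_n\|b_n\|^2\le2\varepsilon,\quad\sum_{\Lambda_j}\|Qa_n\|\le\varepsilon,\quad\sum_{\Lambda_j}\|a_n\|\le K,\quad\|b_n\|\le3\omega_j,\quad\|v_l-v_k\|\le4\omega_j.\tag{3.1}$$

As is customary in stochastic approximation, we absorb the oscillating part of the error into the state. For $u_n=x_n-b_n$, equation (2.1) becomes

$$u_{n+1}=u_n-\delta_nGx_n+h_n,\qquad h_n=\alpha_n(f(x_n)-x_n)+a_n.\tag{3.2}$$

**Step 1.** *The sequence $\{x_n\}$ is bounded.*

Write

$$u_{n+1}-z=\big[(1-\alpha_n)(u_n-z)-\delta_nGx_n\big]+\alpha_n(f(x_n)-z-b_n)+a_n.$$

By (2.2) and $\delta_n\le1-\alpha_n$, the squared norm of the bracket is at most

$$(1-\alpha_n)^2\|u_n-z\|^2+(1-\alpha_n)\delta_n\big(2\|Gx_n\|\|b_n\|-\nu\|Gx_n\|^2\big).$$

The last parenthesis is at most $\|b_n\|^2/\nu$. Put $R_n=\max\{1,\|u_n-z\|\}$. The bracket then has norm at most $(1-\alpha_n)R_n+\delta_n\|b_n\|^2/(2\nu)$. Consequently,

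$$R_{n+1}\le(1-(1-\rho)\alpha_n)R_n+\alpha_n(1+\|f(z)-z\|+6\omega_j)+\|a_n\|+\frac{\delta_n\|b_n\|^2}{2\nu}.$$

By (3.1), there is a constant $C$ independent of $j$ such that

$$\|x_n-z\|\le\|x_{m_j}-z\|+C\quad(n\in\Lambda_j),\qquad\|x_{m_{j+1}}-z\|\le\exp(\rho-1)\|x_{m_j}-z\|+C.$$

Thus $\{x_n\}$ is bounded. Fix a bound $R$ for $\|x_n-z\|$ and $\|f(x_n)-x_n\|$. Since the iterates do not depend on $\varepsilon$, we may take $R$ independent of $\varepsilon$.

**Step 2.** *An energy inequality and three consequences.*

Let $p\in S$. Expanding (3.2) and using (2.2), we get

$$\begin{aligned}\|u_{n+1}-p\|^2-\|u_n-p\|^2\le{}&-\nu\delta_n\|Gx_n\|^2+2\delta_n\langle Gx_n,b_n-h_n\rangle\\&+2\langle h_n,x_n-p\rangle-2\langle h_n,b_n\rangle+\|h_n\|^2.\end{aligned}$$

Here $2\langle Gx_n,b_n-h_n\rangle\le\frac\nu2\|Gx_n\|^2+\frac4\nu(\|b_n\|^2+\|h_n\|^2)$. Moreover, $\sum_{\Lambda_j}\|h_n\|\le2R+K$, and the maxima of $\|h_n\|$ and $\|b_n\|$ on the window tend to zero. Therefore, as $j\to\infty$, uniformly for $m_j\le k\le l\le m_{j+1}$,

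$$\begin{aligned}\|x_l-p\|^2+\frac\nu2\sum_{n=k}^{l-1}\delta_n\|Gx_n\|^2\le{}&\|x_k-p\|^2+2\sum_{n=k}^{l-1}\langle h_n,x_n-p\rangle\\&+\frac4\nu\sum_{n=k}^{l-1}\delta_n\|b_n\|^2+o(1).\end{aligned}\tag{3.3}$$

Define the *cost* of an interval $B\subset\Lambda_j$ by

$$c(B)=\sum_{n\in B}\big(\alpha_n+\|a_n\|+\delta_n\|b_n\|^2+\delta_n\|Gx_n\|^2\big).$$

By (3.1) and (3.3), $c(\Lambda_j)\le K'$ for a constant $K'$.

Suppose that $B_i=[k_i,l_i)\subset\Lambda_{j_i}$, $j_i\to\infty$ and $c(B_i)\to0$. Then:

(a) $\limsup_i(\|x_{l_i}-p\|^2-\|x_{k_i}-p\|^2)\le0$ for every $p\in S$.

(b) If $\delta(B_i)$ is bounded, then $\max_{k_i\le n\le l_i}\|x_n-x_{k_i}\|\to0$.

(c) If $\delta(B_i)\ge1$ for large $i$, then every weak cluster point of $\{x_{k_i}\}$ belongs to $S$.

Assertion (a) follows from (3.3). Assertion (b) follows from (2.1), which gives

$$\|x_n-x_{k_i}\|\le Rc(B_i)+\sqrt{\delta(B_i)c(B_i)}+2\omega_{j_i}.$$

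For (c), shorten $B_i$ from the right until $1\le\delta(B_i)<2$. Some $n_i\in B_i$ satisfies $\|Gx_{n_i}\|^2\le c(B_i)$. Now apply (b) and Lemma 2.4.

**Step 3.** *We have $\sum_{n\in\Lambda_j}\alpha_n\max\{0,\langle f(z)-z,x_n-z\rangle\}\to0$.*

Cut $\Lambda_j$ into consecutive full blocks with $\delta$-weight in $[1,2)$ and one remainder of weight less than $1$. Let $\eta>0$. There is $\gamma>0$ such that, for all large $j$, we have $\langle f(z)-z,x_n-z\rangle\le\eta$ throughout every full block of cost less than $\gamma$. Otherwise (b) and (c) would produce $p\in S$ with $\langle f(z)-z,p-z\rangle\ge\eta$.

There are at most $1+K'/\gamma$ other blocks, and their total $\alpha$-weight tends to zero by (C2). Hence the upper limit of the sum is at most $2\eta$.

**Step 4.** *We have $\sum_{n=k}^{l-1}\langle Pa_n,x_n-z\rangle\to0$, uniformly for $m_j\le k\le l\le m_{j+1}$.*

Let $\eta>0$. Mark the index $m_j$. After marking $k$, mark the first $n>k$ in $\Lambda_j$ with $\|P(x_n-x_k)\|\ge\eta$, if there is one. We claim that the number of marks is bounded in $j$.

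Suppose not, and fix an integer $M>4R^2/\eta^2$. Since $c(\Lambda_j)\le K'$, along a subsequence of windows there are consecutive marks $n_0<\dots<n_M$ with $c([n_0,n_M))\to0$. Passing to a further subsequence, we may assume that

$$x_{n_q}\rightharpoonup p_q,\qquad\|x_{n_q}-p_q\|^2\to\ell_q\in[0,4R^2]\qquad(0\le q\le M).$$

Let $q<M$. By (b), $\delta([n_q,n_{q+1}))\to\infty$, so (c) gives $p_q\in S$. Since $P$ has finite rank, $\|p_{q+1}-p_q\|\ge\eta$. Applying (a) with $p=p_q$, we obtain

$$\ell_{q+1}+\|p_{q+1}-p_q\|^2=\lim\|x_{n_{q+1}}-p_q\|^2\le\ell_q.$$

Summing gives $M\eta^2\le4R^2$, a contradiction.

Thus each window has at most $M'$ marks, where $M'$ is independent of $j$. In $\langle a_n,P(x_n-z)\rangle$, replace $x_n$ by its value at the latest mark. By (3.1),

$$\Big|\sum_{n=k}^{l-1}\langle Pa_n,x_n-z\rangle\Big|\le K\eta+4M'R\omega_j.$$

Let $j\to\infty$ and then $\eta\to0$.

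**Step 5.** *The sequence $\{x_n\}$ converges to $z$.*

Define

$$\zeta_j=\max_{m_j\le k\le l\le m_{j+1}}\Big(\|x_l-z\|^2-\|x_k-z\|^2+2(1-\rho)\sum_{n=k}^{l-1}\alpha_n\|x_n-z\|^2\Big)\ge0.$$

We have

$$\langle h_n,x_n-z\rangle\le-(1-\rho)\alpha_n\|x_n-z\|^2+\alpha_n\langle f(z)-z,x_n-z\rangle+\langle Pa_n,x_n-z\rangle+R\|Qa_n\|.$$

Hence (3.1), (3.3) and Steps 3 and 4 give $\limsup\zeta_j\le(2R+8/\nu)\varepsilon$. The numbers $\zeta_j$ do not depend on $\varepsilon$, so $\zeta_j\to0$.

Put $D_j=\|x_{m_j}-z\|^2$. For $n\in\Lambda_j$,

$$D_{j+1}-\zeta_j\le\|x_n-z\|^2\le D_j+\zeta_j.$$

Take $k=m_j$ and $l=m_{j+1}$ in the definition of $\zeta_j$, and use $\alpha(\Lambda_j)\ge1$. This gives $(3-2\rho)D_{j+1}\le D_j+3\zeta_j$. Therefore $D_j\to0$ and $x_n\to z$. □

**Remark 3.2.** Conditions (1.3) imply (C1) and (C2). Either alternative in (1.4) gives $\sum_{\Lambda_j}\|e_n\|\to0$, and then (C3)–(C5) follow by taking $v_n=s_n$ and $Q=I$. Thus Theorem 3.1 contains [6, Theorems 3.1 and 3.3].

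The analogue for (1.2) of the ratio condition in [11] is that $\sum_{\{n:\alpha_n\ge\eta\delta_n\}}\alpha_n<\infty$ for every $\eta>0$. This also implies (C2). The converse fails: take $\alpha_n=1/(n+3)$, with $\delta_n=1/2$ for even $n$ and $\delta_n=\alpha_n^2$ for odd $n$.

We now prove the converse. We first construct an orbit that turns around a ray of solutions in step with the errors, and converts the energy it gains into motion along the ray. We then realize this orbit by one mapping, independent of $n$.

**Theorem 3.3.** *Let $\dim H\ge3$ and $\lambda\in(0,1)$. If one of (C1)–(C5) fails, then (1.2) fails to converge strongly to $z$ for some instance with this $\lambda$ in which $f$ is constant, $T_1,\dots,T_N$ are identity mappings, and $T_0$ is continuous and quasi-nonexpansive.*

*Consequently, for $\dim H\ge3$, the triple $(\alpha,\delta,e)$ is admissible if and only if (C1)–(C5) hold.*

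*Proof.* A quasi-nonexpansive mapping is $\kappa_0$-demicontractive for every $\kappa_0\in(0,1-\lambda)$. For the instances in the statement, $G=\lambda(I-T_0)$. Assume that (1.2) converges to $z$ for all of them.

**Step 1.** *Conditions (C1)–(C3) hold.*

Take $T_0=I$ and $f=0$, so that $z=0$. The difference of two orbits is their initial difference multiplied by $\pi_n=\prod_{k<n}(1-\alpha_k)$. Hence $\pi_n\to0$, which gives (C1). The orbit

$$\bar x_0=0,\qquad\bar x_{n+1}=(1-\alpha_n)\bar x_n+e_n$$

tends to zero. Since $s_n-s_{m_j}=\bar x_n-\bar x_{m_j}+\sum_{k=m_j}^{n-1}\alpha_k\bar x_k$, condition (C3) follows.

Next take $T_0=0$, so that $S=\{0\}$. Compare the orbits with the same initial point for $f=0$ and for $f\equiv h$, where $h\neq0$. Their difference is $t_nh$, where $t_n\to0$ and $t_{n+1}=(1-\alpha_n-\lambda\delta_n)t_n+\alpha_n$. Thus

$$\sum_{n=k}^{l-1}\alpha_n(1-t_n)=t_l-t_k+\lambda\sum_{n=k}^{l-1}\delta_nt_n,$$

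which gives (C2).

From now on, suppose that (C4) or (C5) fails.

**Step 2.** *Construction of test paths.*

We find a unit vector $h$, a number $\gamma>0$, and an infinite set $J$ of indices. For each $j\in J$, we also find $\Gamma_j\ge\gamma$, $r_j\in(0,\sqrt2]$, a finite-dimensional subspace $W_j\perp h$ with orthogonal projection $P_j$, and vectors $p_n\in W_j$ for $m_j\le n\le m_{j+1}$. They will satisfy

$$\|p_n\|=r_j,\qquad\sum_{\Lambda_j}\langle e_n,p_{n+1}\rangle\ge\Gamma_j,\qquad\sum_{\Lambda_j}\frac{\|p_{n+1}-p_n\|^2}{\delta_n}\le8\Gamma_j,\tag{3.4}$$

$$r_j\|P_jv\|\to0\quad\text{along }J,\text{ for every }v\in H.\tag{3.5}$$

In each of the two cases below, we choose an orthogonal projection $Q_j$, a number $\sigma_j\in(0,1]$, and a unit vector $k_j$ orthogonal to $Q_je_n$ for all $n\in\Lambda_j$. We then set

$$\Gamma_j=E_j(\sigma_j;Q_je),\qquad r_j=\sqrt2\,\sigma_j,\qquad W_j=\mathrm{span}\big(\{k_j\}\cup\{Q_je_n:n\in\Lambda_j\}\big).$$

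*Case 1: (C4) fails.* There are $\gamma>0$, an infinite set $J$, and $\sigma_j\to0$ with $E_j(\sigma_j;e)\ge3\gamma$ for $j\in J$. Decompose $H$ into three nonzero mutually orthogonal closed subspaces. By Lemma 2.6(iii), after shrinking $J$, the projection onto one fixed summand gives energy at least $\gamma$. Let $Q_j$ be this projection. Take $k_j$ in the second summand and $h$ in the third. Then (3.5) holds because $r_j\to0$.

*Case 2: (C5) fails.* Then $\dim H=\infty$, and there is $\gamma>0$ with $\limsup_jE_j(1;Qe)>\gamma$ for every $Q$ in (C5). Fix $h$, put $\sigma_j=1$, and select the members of $J$ successively. At each stage, let $Q$ have as its kernel the span of $h$ and the subspaces already constructed. Select a new, larger $j$ with $E_j(1;Qe)>\gamma$, put $Q_j=Q$, and choose $k_j$ in the range of $Q$. The subspaces $W_j$ are mutually orthogonal, so Bessel's inequality gives (3.5).

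In both cases, apply Lemma 2.6(ii) to $Q_je$ and $\sigma_j$, and put

$$p_n=w_n\pm\sqrt{2\sigma_j^2-\|w_n\|^2}\;k_j.$$

Use one sign on the whole window, chosen so that the second term contributes a nonnegative amount to $\sum\langle e_n,p_{n+1}\rangle$. The square root is a $1$-Lipschitz function of $w_n$ on the ball of radius $\sigma_j$. This proves (3.4). Finally, shrink $J$ so that it contains no consecutive integers. The notation $p_n$ is then unambiguous.

**Step 3.** *Construction of an orbit.*

For $j\in J$ and $n\in\Lambda_j$, put $d_n=(p_{n+1}-p_n)/(\lambda\delta_n)$. By (3.4), we can choose $\theta_n>\|d_n\|/r_j$ such that

$$\sum_{\Lambda_j}\lambda\delta_nr_j^2\theta_n^2\le9\Gamma_j/\lambda.\tag{3.6}$$

Define

$$K_ny=r_j^{-2}\big(\langle y,d_n\rangle p_{n+1}-\langle y,p_{n+1}\rangle d_n\big).$$

This operator is skew-adjoint, and $K_n=P_jK_nP_j$. It is unchanged when $d_n$ is replaced by its component orthogonal to $p_{n+1}$. Hence $\|K_n\|\le\|d_n\|/r_j\le\theta_n$.

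Let $M=\sup_n\|\bar x_n\|$ and $c=1/(4(M+2))$. Starting from $x_0=0$, we define $x_n=t_nh+y_n$, with $y_n\perp h$, recursively. Call $n$ *active* if $n\in\Lambda_j$ for some $j\in J$, $\theta_n\le1/2$, and $\|P_jy_n\|\le r_j$. Put

$$g_n=\begin{cases}(I-P_j)y_n+K_ny_n+\theta_n^2P_jy_n,&n\text{ active},\\y_n,&\text{otherwise},\end{cases}\qquad\phi_n=\langle g_n,y_n\rangle,$$

$$F_n=\begin{cases}g_n-c\phi_nh,&\|x_n\|\le1,\\g_n,&\|x_n\|>1,\end{cases}\qquad x_{n+1}=(1-\alpha_n)x_n-\lambda\delta_nF_n+e_n.\tag{3.7}$$

At an active index, $\phi_n=\|(I-P_j)y_n\|^2+\theta_n^2\|P_jy_n\|^2$, and the three terms of $g_n$ are mutually orthogonal. Therefore, for every $n$,

$$\|g_n\|^2\le\tfrac54\phi_n,\qquad0\le\phi_n\le\|y_n\|^2,\qquad\phi_n>0\ \text{ if }y_n\ne0.\tag{3.8}$$

Since $\langle F_n,h\rangle\le0$, induction gives $t_n\ge\langle\bar x_n,h\rangle\ge-M$.

For $v\perp h$, the numbers $\xi_n=\langle x_n-\bar x_n,v\rangle$ satisfy

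$$\xi_{n+1}=(1-\alpha_n-\lambda\delta_n)\xi_n+\lambda\delta_n\langle y_n-g_n-\bar x_n,v\rangle.$$

The vector $y_n-g_n$ vanishes at inactive indices. At active indices it belongs to $W_j$ and has norm at most $2r_j$. By (3.5), the last inner product tends to zero. Lemma 2.3, applied to $|\xi_n|$ with $\gamma_n=\lambda\delta_n$, gives $\xi_n\to0$. Thus $y_n\rightharpoonup0$, and all weak cluster points of $\{x_n\}$ lie on the ray

$$S=\{th:t\ge-M\}.$$

**Step 4.** *The orbit does not converge strongly to zero.*

Suppose that $x_n\to0$. For large $n$,

$$t_{n+1}-t_n=-\alpha_nt_n+c\lambda\delta_n\phi_n+\langle e_n,h\rangle.$$

Summing and using (C3), we get $\Phi_j:=\sum_{\Lambda_j}\lambda\delta_n\phi_n\to0$.

For $j\in J$ and $n\in\Lambda_j$, equation (3.7) also gives

$$\langle e_n,p_{n+1}\rangle=\langle y_{n+1},p_{n+1}\rangle-\langle y_n,p_n\rangle+\alpha_n\langle y_n,p_{n+1}\rangle+\lambda\delta_n\chi_n,\tag{3.9}$$

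where $\chi_n=\langle g_n,p_{n+1}\rangle-\langle y_n,d_n\rangle$. We claim that

$$\chi_n\le\phi_n+3r_j\theta_n\sqrt{\phi_n}.\tag{3.10}$$

Since $\|p_n\|=\|p_{n+1}\|$, we have $\langle d_n,p_{n+1}\rangle=\lambda\delta_n\|d_n\|^2/2\in[0,r_j^2\theta_n^2]$. If $n$ is active, it follows that

$$\chi_n=\big(\theta_n^2-r_j^{-2}\langle d_n,p_{n+1}\rangle\big)\langle y_n,p_{n+1}\rangle\le r_j\theta_n^2\|P_jy_n\|\le r_j\theta_n\sqrt{\phi_n}.$$

If $n$ is inactive, then $\phi_n=\|y_n\|^2$ and $\chi_n\le(r_j+r_j\theta_n)\sqrt{\phi_n}$. In this case either $r_j<2r_j\theta_n$ or $r_j<\sqrt{\phi_n}$. This proves (3.10).

Sum (3.9) over $\Lambda_j$. By (3.4), (3.6), (3.10) and the Cauchy–Schwarz inequality,

$$\Gamma_j\le o(1)+\Phi_j+9\sqrt{\Phi_j\Gamma_j/\lambda}.$$

Dividing by $\Gamma_j\ge\gamma$ and letting $j\to\infty$ in $J$ gives a contradiction.

**Step 5.** *Realization by a single mapping.*

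The numbers $\pi_n$ are distinct. Hence, for all but countably many $\vartheta\in(0,1)$, the points $\tilde x_n=x_n+\vartheta\pi_nh$ are pairwise distinct. Fix such a $\vartheta$. With the same vectors $F_n$ as before,

$$\tilde x_{n+1}=(1-\alpha_n)\tilde x_n-\lambda\delta_nF_n+e_n.\tag{3.11}$$

Moreover, $\tilde x_n\not\to0$, and all weak cluster points of $\{\tilde x_n\}$ belong to $S$. If $y_n=0$, then $\tilde x_n\in S$ and $F_n=0$.

Suppose that $y_n\ne0$. If $\|x_n\|\le1$, then $\phi_n\le1$ and $\langle h,\tilde x_n-p\rangle\le M+2$ for every $p\in S$. Thus (3.8) and $c\le1/8$ give, in both cases of (3.7),

$$\langle F_n,\tilde x_n-p\rangle\ge\tfrac34\phi_n\quad(p\in S),\qquad\|F_n\|^2\le\big(\tfrac54+\tfrac1{64}\big)\phi_n\le\tfrac43\phi_n.$$

The point $\tilde x_n$ lies outside $S$, so it is not a cluster point of the orbit. It therefore has positive distance from $S\cup\{\tilde x_k:k\ne n\}$. Choose $\varepsilon_n\in(0,1/(n+1))$ smaller than one third of this distance and such that $\varepsilon_n\|F_n\|\le\phi_n/12$. Let $V_n$ be the closed ball with center $\tilde x_n$ and radius $\varepsilon_n$. These balls are pairwise disjoint, and

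$$\langle F_n,x-p\rangle\ge\tfrac23\phi_n\ge\tfrac12\|F_n\|^2\qquad(x\in V_n,\ p\in S).\tag{3.12}$$

Put $\psi_n(x)=1-\|x-\tilde x_n\|/\varepsilon_n$, and define $T_0=I-F$, where

$$F(x)=\begin{cases}\psi_n(x)F_n+(1-\psi_n(x))(x-P_Sx),&x\in V_n,\\x-P_Sx,&x\notin\bigcup_nV_n.\end{cases}$$

For $p\in S$, we have $\langle x-P_Sx,x-p\rangle\ge\|x-P_Sx\|^2$. Together with (3.12) and convexity of the squared norm, this gives

$$\|F(x)\|^2\le2\langle F(x),x-p\rangle\qquad(x\in H,\ p\in S).\tag{3.13}$$

On $V_n$, we also have $\langle F(x),x\rangle\ge\min\{\tfrac23\phi_n,\mathrm{dist}(V_n,S)^2\}>0$. Hence $\|F\|$ is bounded away from zero on each $V_n$. It follows that $\mathrm{Fix}(T_0)=S$, and $T_0$ is quasi-nonexpansive by (3.13).

Every point outside $S$ has a neighborhood that meets only finitely many balls, so $F$ is continuous there. At $p\in S$, continuity follows from $\|F(x)\|\le2\|x-p\|$.

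To check demiclosedness, let $q_i\rightharpoonup q$ and $F(q_i)\to0$. If infinitely many $q_i$ lie outside all the balls, their distances to $S$ tend to zero, and so $q\in S$. Otherwise $q_i\in V_{n_i}$ for large $i$. Since $\|F\|$ is bounded away from zero on each ball, $n_i\to\infty$. Then $\tilde x_{n_i}\rightharpoonup q$, and again $q\in S$.

Finally, $F(\tilde x_n)=F_n$ for all $n$. By (3.11), $\{\tilde x_n\}$ is the sequence (1.2) for this $T_0$, with $f=0$ and initial point $\tilde x_0$. Here $z=P_S0=0$, but $\tilde x_n\not\to0$. This contradicts our assumption. The last assertion of the theorem now follows from Theorem 3.1. □

**Remark 3.4.** Three dimensions are needed only in Case 1 of Step 2. We do not classify the admissible triples in dimensions one and two. Nor do we claim that (C4) and (C5) remain necessary when all the mappings are required to be nonexpansive; see, however, Example 4.4.

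## 4. Applications

We evaluate the criterion for two kinds of errors that (1.4) does not cover.

### 4.1. Convergent error series

The weight $\beta_n$ introduced in [6] allows $\delta_n$ to tend to zero. The next result shows what this freedom gains.

**Theorem 4.1.** (i) *Let $H$ be a real Hilbert space, let $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and let the errors satisfy (C3). This includes every norm-convergent series $\sum e_n$. Then there are weights $\delta_n$ satisfying (1.3), with $\beta_n>0$, for which $(\alpha,\delta,e)$ is admissible.*

(ii) *If $\dim H\ge3$, then for any weights $\alpha,\delta$ there is a norm-convergent series $\sum e_n$ for which $(\alpha,\delta,e)$ is not admissible.*

*Proof.* (i) For $n\in\Lambda_j$, take

$$\delta_n=\min\Big\{\frac{1-\alpha_n}2,\ \frac{\alpha_n}{\omega_j+1/(j+1)}\Big\}.$$

Then $\alpha_n/\delta_n\to0$. The constant path $v_n=s_{m_j}$ gives $E_j(r;e)\le\omega_j^2\delta(\Lambda_j)\le2\omega_j$ for every $r$. Apply Theorem 3.1, with $Q=I$ in (C5).

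(ii) By Theorem 3.3, we may assume (C1) and (C2). Since $\delta(\Lambda_j)\to\infty$, the window $\Lambda_j$ contains $q_j\to\infty$ disjoint pairs of adjacent intervals, each interval having $\delta$-weight at least $1$. Fix a unit vector $v$. Put $s_n=q_j^{-1/2}v$ on the second interval of each pair, put $s_n=0$ elsewhere, and let $e_n=s_{n+1}-s_n$. Then $\sum e_n=0$. Lemma 2.6(iv) gives $E_j(r;e)\ge\min\{r\sqrt{q_j}/2,1/8\}$, so (C4) fails. □

### 4.2. Errors of prescribed size

In this subsection, assume that

$$\alpha_n\asymp n^{-a},\qquad\delta_n\asymp n^{-d},\qquad0\le d<a\le1,\tag{4.1}$$

where $\asymp$ means that the ratio lies between two positive constants. Then (C1) and (C2) hold. Writing $m=m_j$, we have $n\asymp m$ on $\Lambda_j$ and $|\Lambda_j|\asymp m^a$. The letters $c$ and $C$ denote positive constants independent of $j$ and $r$.

**Theorem 4.2.** *Let $\dim H\ge3$ and assume (4.1). Let $e_n=\xi_n(n+1)^{-\sigma}v$, where $\sigma>0$, $\|v\|=1$ and $\xi_n\in\{-1,1\}$. Then $(\alpha,\delta,e)$ is admissible*

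(i) *for every choice of signs if and only if $\sigma>a$;*

(ii) *with probability one if $\sigma\ge(3a-d)/4$, and with probability zero otherwise, when the signs are independent and symmetric;*

(iii) *for some choice of signs if and only if $\sigma>(a-d)/2$.*

In (ii), one realization of the signs must serve all instances. The negative assertion therefore allows the instance to depend on that realization.

*Proof.* Condition (C5) always holds, since we can take $Q$ with $Qv=0$.

(i) If $\sigma>a$, then (1.4) holds. If $\sigma\le a$, constant signs violate (C3).

(ii) Put $\sigma_*=(3a-d)/4$. For $\ell\in(0,1]$, cut $\Lambda_j$ into $q$ blocks of length $L=\lceil\ell m^{(a+d)/2}\rceil$, the last possibly shorter. For large $j$, we have $q\asymp\ell^{-1}m^{(a-d)/2}$. The constants below are independent of $\ell$.

Suppose that $\sigma\ge\sigma_*$. Then $2\sigma>a$. Hoeffding's maximal inequality [18] states that

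$$\mathbb P\Big(\max_k\Big|\sum_{n\le k}c_n\xi_n\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sum c_n^2}\Big).$$

Since $m_j\ge j$, this inequality and the Borel–Cantelli lemma give (C3) almost surely.

Let $Z_i$ be the largest norm of an initial partial sum of the errors in the $i$th block. The $Z_i$ are independent, and the same inequality gives $\mathbb E\exp(m^{2\sigma}Z_i^2/(4L))\le3$. Hence

$$\mathbb P\Big(\sum_iZ_i^2>8qLm^{-2\sigma}\Big)\le3^q\exp(-2q).$$

Almost surely, therefore, $\sum_iZ_i^2\le Cm^{a-2\sigma}$ for all large $j$. On each block, let $v_n$ be the value of $s$ at the start of that block. This path gives

$$E_j(r;e)\le Cm^{-d}L\sum_iZ_i^2+r\Big(q\sum_iZ_i^2\Big)^{1/2}\le C\big(\ell m^{2(\sigma_*-\sigma)}+r\ell^{-1/2}m^{\sigma_*-\sigma}\big).$$

Taking $r=\ell=1/k$ for $k=1,2,\dots$ proves (C4) almost surely.

Suppose now that $\sigma<\sigma_*$. Take $\ell=1$ and group the full blocks into adjacent pairs. In Lemma 2.6(iv), we have $\Delta\asymp Lm^{-d}$ and $X_i=\sum c_ne_n$, where the sum runs over the $i$th pair and $0\le c_n\le1$. For $n\in B_i$, the coefficient is $c_n=\delta(B_i\cap[0,n])/\delta(B_i)$. Thus at least $L/2$ coefficients are bounded below by a positive constant, and

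$$\mathbb E\|X_i\|^2\ge cLm^{-2\sigma},\qquad\mathbb E\|X_i\|^4\le3(\mathbb E\|X_i\|^2)^2.$$

By the Paley–Zygmund inequality, $\|X_i\|^2\ge cLm^{-2\sigma}/2$ with probability at least $1/12$. These events are independent. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely they occur for at least $1/24$ of the pairs in every sufficiently late window. Lemma 2.6(iv) then gives

$$E_j(r;e)\ge c\min\{rm^{\sigma_*-\sigma},\ m^{2(\sigma_*-\sigma)}\}\to\infty.$$

So (C4) fails.

(iii) For alternating signs, $\omega_j\le m^{-\sigma}$, and a constant path gives $E_j(r;e)\le Cm^{a-d-2\sigma}$. This proves sufficiency. For arbitrary signs, Lemma 2.6(iv) with intervals of length one gives

$$E_j(r;e)\ge c\min\{rm^{a-\sigma},\ m^{a-d-2\sigma}\}.$$

Hence (C4) fails when $\sigma\le(a-d)/2$. □

The next example shows that (C5) does not follow from the other four conditions.

**Example 4.3.** Assume (4.1), and let $\{k_j\}$ be an orthonormal sequence in $H$. Put $L=\lceil m^{(a+d)/2}\rceil$, and cut $\Lambda_j$ into runs of length $2L$ and a remainder. Let $e_n=\pm\alpha_nk_j$ on $\Lambda_j$. The sign is constant on each piece and opposes the error accumulated so far in the window.

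Then $\omega_j\le CLm^{-a}\to0$ and $E_j(r;e)\le2r$, so (C1)–(C4) hold. For every $Q$ in (C5), we have $\|Qk_j\|\to1$. Applying Lemma 2.6(iv) to the halves of the runs gives, for large $j$,

$$E_j(1;Qe)\ge c\,\frac{m^a}{L}\min\{Lm^{-a},\ L^3m^{-d-2a}\}\ge c,$$

with $c$ independent of $Q$. Thus the triple is not admissible. If all $k_j$ are replaced by one unit vector, the same scalar errors give an admissible triple.

Finally, the barrier in Theorem 4.2(iii) already appears for one explicit firmly nonexpansive mapping.

**Example 4.4.** In the setting of Theorem 4.2, take a unit vector $h\perp v$ and put

$$\Pi=\{th+y:y\perp h,\ t\le-\|y\|^2/2\},\qquad T_0x=x-P_\Pi(x+h).$$

Then $T_0$ is firmly nonexpansive and $\mathrm{Fix}(T_0)=\{th:t\ge-1\}$. For $x=th+y$ with $y\perp h$ and $\|x\|\le1/2$, the optimality condition for the projection gives

$$P_\Pi(x+h)=w-\tfrac12\|w\|^2h,\qquad y=\big(2+t+\tfrac12\|w\|^2\big)w.$$

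In particular, $\|y\|/3\le\|w\|\le\|y\|$.

Take $f=0$ and $T_i=I$ for $i\ge1$, so that $z=0$. Suppose that $x_n=t_nh+y_n\to0$. For large $n$,

$$t_{n+1}=(1-\alpha_n)t_n+\tfrac12\lambda\delta_n\|w_n\|^2,\qquad\|e_n\|\le\|y_n\|+\|y_{n+1}\|.$$

The first relation gives $\sum_{\Lambda_j}\delta_n\|y_n\|^2\to0$. The second then gives $m^{a-d-2\sigma}\to0$. Thus, if $\sigma\le(a-d)/2$, convergence to $z$ fails on this one problem for every choice of signs and every initial point.

## References

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

[2] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009), 587–600.

[3] A. Moudafi, The split common fixed-point problem for demicontractive mappings, Inverse Probl. 26 (2010), 055007.

[4] S. Reich, T. Tuyen, N. Thuy, M. Ha, A new self-adaptive algorithm for solving the split common fixed point problem with multiple output sets in Hilbert spaces, Numer. Algorithms 89 (2022), 1031–1047.

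[5] F. Wang, The split feasibility problem with multiple output sets for demicontractive mappings, J. Optim. Theory Appl. 195 (2022), 837–853.

[6] Y. Wang, Y. Wang, A viscosity algorithm for the split common fixed point problem with multiple output sets, J. Nonlinear Funct. Anal. 2026 (2026), 23.

[7] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240–256.

[8] F. Wang, H. Cui, On the contraction-proximal point algorithms with multi-parameters, J. Global Optim. 54 (2012), 485–491.

[9] C. Kanzow, Y. Shehu, Generalized Krasnoselskii–Mann-type iterations for nonexpansive mappings in Hilbert spaces, Comput. Optim. Appl. 67 (2017), 595–620.

[10] B.K. Le, B.S. Mordukhovich, M.A. Théra, Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions, arXiv:2606.01536, 2026.

[11] E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454, 2026.

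[12] I.-J. Wang, E.K.P. Chong, S.R. Kulkarni, Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms, Adv. Appl. Probab. 28 (1996), 784–801.

[13] H.J. Kushner, D.S. Clark, Stochastic Approximation Methods for Constrained and Unconstrained Systems, Springer, New York, 1978.

[14] G.S. Katzenberger, Solutions of a stochastic differential equation forced onto a manifold by a large drift, Ann. Probab. 19 (1991), 1587–1628.

[15] L.I. Rudin, S. Osher, E. Fatemi, Nonlinear total variation based noise removal algorithms, Phys. D 60 (1992), 259–268.

[16] A. Chambolle, An algorithm for total variation minimization and applications, J. Math. Imaging Vision 20 (2004), 89–97.

[17] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[18] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963), 13–30.
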